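# A Short Proof of the Characterization of Nonuniform Learnability

Claude

*Autonomous unpublished manuscript*

Benedek and Itai showed that the nonuniformly learnable concept classes are exactly the countable unions of classes of finite Vapnik–Chervonenkis dimension. A proof of this theorem from the definitions is presented. For a class of dimension $d$, the sample is extended by only $d+1$ points, and the probability of failure is bounded by exhibiting many disjoint, equally likely events. This replaces the uniform learning theorem, including the Sauer–Shelah lemma and the tail estimate used in its proof. As in the original theorem, the learner is deterministic, is not told the error parameters, and returns a concept of the class.

## 1. INTRODUCTION

In Valiant's model [16] a learner must approximate an unknown concept from random labeled examples. Blumer *et al.* [3] proved that one sample size can serve all concepts and all distributions precisely when the class has finite Vapnik–Chervonenkis (VC) dimension [17]. Benedek and Itai [2] let the sample size vary with the concept, though not with the distribution. Their main result [2, Theorem 2] is that the classes learnable in this sense are the countable unions of classes of finite dimension. Sufficiency was found independently by Linial *et al.* [10].

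The proof in [2] is short because it quotes the upper and lower bounds for uniform learning. The textbook proof [14, Chap. 7], given there for the agnostic variant, does likewise. Nearly all the work lies in the quoted upper bound, which says that a random sample is likely to hit every large set of a class of finite dimension.

We prove this fact by a simpler argument. Suppose that no $k$ points are shattered. If a set of probability at least $\varepsilon$ misses the sample, then with probability at least $\varepsilon^k$ it contains $k$ further random points. Some subset $B$ of these $k$ points cannot be cut out by the class. Now keep $B$ and exchange the other new points with points of the sample. The exchanges give many events of the same probability, and no two of them can occur together. So each is unlikely.

The remaining ingredients are known. Adding test points and appealing to symmetry goes back to [17] and, with a single test point, is the leave-one-out argument of [8]. Missing subsets and sunflowers are established tools for uniform set systems of bounded dimension [4, 12], and our Lemma 2 is a weak form of a theorem of Frankl and Pach [6]. Preferring the first subclass that fits the data is a familiar form of Occam's razor (cf. [10, 14]). For necessity we use the standard averaging argument [3, 14]. Our contribution is the reduction of sufficiency to Lemma 2 and the proof of that lemma by disjoint events. We know of no earlier proof along these lines.

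The whole proof is in Section 4. Section 5 concerns only the choice of measurability convention.

## 2. DEFINITIONS

We use the model of [2]. Let $R$ be a $\sigma$-algebra on a set $X$, and let $C\subseteq R$ be a *concept class*. Sets are identified with their indicator functions, $\oplus$ is symmetric difference, and $[n]=\{1,\dots,n\}$. For $c\in C$ and $\mathbf x\in X^m$, write $\mathrm{sam}_c(\mathbf x)$ for the sequence of pairs $\langle x_t,c(x_t)\rangle$. A *learner* is a function $f$ from such samples to $C$.

*Nonuniform learnability.* $C$ is *nonuniformly learnable* if some learner $f$ has the following property. For all $c\in C$ and $\varepsilon,\delta>0$ there is an $m_0$ such that, for all $m\ge m_0$ and all distributions $D$ on $R$,

$$\operatorname{Prob}_{\mathbf x\sim D^m}\bigl(D(f(\mathrm{sam}_c(\mathbf x))\oplus c)<\varepsilon\bigr)>1-\delta. \tag{1}$$

*Dimension.* A class $G$ *shatters* $T\subseteq X$ if every subset of $T$ has the form $g\cap T$ with $g\in G$. Its dimension $\dim(G)$ is the supremum of the sizes of the finite sets it shatters. For any set $c$, the class $G\oplus c=\{g\oplus c:g\in G\}$ shatters the same sets as $G$.

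*Traces.* A set $I\subseteq[n]$ is a *trace* of $G$ on $\mathbf z\in X^n$ if $I=\{t:z_t\in g\}$ for some $g\in G$. Traces are sets of indices, so the points $z_t$ need not be distinct. A random sequence is *exchangeable* if permuting its coordinates does not change its distribution.

*Measurability.* Sufficiency requires a measurability assumption, both here and in [2, Section 3]. Without one it is false (Example 1 below). In Section 4 we assume that, for each subclass $C_i$, target $c$, and distribution $D$, the events "$I$ is a trace of $C_i\oplus c$" are measurable for the completion of $D^n$. Section 5 shows that the *well-behavedness* assumed in [2, 3] can be used instead. Necessity requires neither.

A bound on the probability of failure means, as usual, that the failing samples lie in a measurable set obeying that bound. Thus no measurability is required of the learner.

## 3. PREVIOUS RESULTS—PROOFS OF UNIFORM LEARNABILITY

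The results of this section are recalled for comparison and are not used in the proof.

The usual proof of the uniform upper bound [3, 9] has three parts.

1. A second sample, as long as the first, is drawn. A tail inequality shows that a large set is likely to contain many of its points.
2. Random exchanges between the samples show that any one such set is exponentially unlikely to miss the first sample.
3. The number of sets to be considered is bounded by the Sauer–Shelah lemma [13, 15]: a class of dimension $d$ has at most $\Phi_d(n)=\sum_{i\le d}\binom ni$ traces on $n$ points. This lemma needs a separate proof, usually by induction.

To pass to countable unions, [2] also uses the closure of finite dimension under finite unions and a schedule relating the subclass to the sample size. In [14] this step uses weights and penalties.

Other routes to uniform learnability do not shorten the proof of the present theorem. The one-inclusion learner [8] needs a bound on edge density and an orientation argument, and its hypothesis need not belong to $C$. The recent short analysis of bagging by Hanneke and Shaeiri [7] uses the Sauer–Shelah lemma, and its majority vote may also lie outside $C$. The compression schemes of [5, 11] take VC sampling theorems as an input.

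In our proof, part 1 becomes the fact that $k$ independent points all fall in a set $g$ with probability $D(g)^k$. Parts 2 and 3 are replaced by one symmetry argument, with no induction. No closure property, schedule, or penalty is needed.

## 4. PROOF OF THE NECESSARY AND SUFFICIENT CONDITION

**THEOREM 1** (Benedek and Itai [2]). *A concept class $C$ is nonuniformly learnable if and only if $C=\bigcup_{i\ge1}C_i$ for some classes $C_i$ of finite dimension.*

*Proof.* Suppose that $f$ nonuniformly learns $C$. Let $C_n$ consist of those $c\in C$ for which (1) holds for every $D$, with $m=n$ and $\varepsilon=\delta=\frac18$. Then $C=\bigcup_n C_n$. For a target in $C_n$ and any $D$, the hypothesis formed from $n$ examples errs on a fresh random point with probability less than $\frac18+\frac18=\frac14$.

Assume that $C_n$ shatters a set $T$ of $2n$ points, and let $D$ be uniform on $T$. Label $T$ by independent fair coins and take a target in $C_n$ with these labels. With probability at least $\frac12$, the fresh point is not among the $n$ examples. Its label is then a fair coin independent of the labeled sample. So the hypothesis errs with probability at least $\frac14$, a contradiction. Hence $\dim(C_n)<2n$.

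Conversely, let $C=\bigcup_i C_i$, where $C_i$ shatters no set of $k_i\ge1$ points. On a given sample, the learner $f$ acts as follows:

1. Find the least $i$ such that some concept of $C_i$ agrees with the sample.
2. Return such a concept (one is fixed in advance for each sample).

Let the target $c$ belong to $C_j$. The hypothesis $h$ then lies in some $C_i$ with $i\le j$, and the set $h\oplus c\in C_i\oplus c$ contains no sample point. Applying Lemma 1 below to $C_1\oplus c,\dots,C_j\oplus c$ gives

$$\operatorname{Prob}\bigl(D(h\oplus c)\ge\varepsilon\bigr)\le\frac1m\sum_{i=1}^{j}k_i\left(\frac2\varepsilon\right)^{k_i}. \tag{2}$$

The right side does not depend on $D$ and is less than $\delta$ for all large $m$. ∎

**LEMMA 1.** *Let $G\subseteq R$ shatter no set of $k\ge1$ points, and let $\varepsilon>0$ and $m\ge1$. Let $Q$ be the set of $\mathbf x\in X^m$ for which some $g\in G$ with $D(g)\ge\varepsilon$ contains none of $x_1,\dots,x_m$. Then $D^m(Q)\le (k/m)(2/\varepsilon)^k$.*

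*Proof.* Draw $k$ more independent points $x_{m+1},\dots,x_{m+k}$. Given $\mathbf x\in Q$, fix a set $g$ as in the statement. With probability at least $\varepsilon^k$ all the new points fall in $g$, and then $I=\{m+1,\dots,m+k\}$ is a trace. By Fubini's theorem and the next lemma,

$$\varepsilon^k D^m(Q)\le\operatorname{Prob}(I\text{ is a trace})\le k2^k/m. \qquad ∎$$

**LEMMA 2.** *Let $G$ shatter no set of $k\ge1$ points, and let $\mathbf z$ be an exchangeable sequence of length $m+k$, where $m\ge1$. Then each $k$-element set $I\subseteq[m+k]$ is a trace of $G$ on $\mathbf z$ with probability at most $k2^k/m$.*

*Proof.* For $B\subsetneq I$, let $A(I,B)$ be the event

> $I$ is a trace, but no trace intersects $I$ in exactly $B$.

If $I$ is a trace, then some $A(I,B)$ occurs. Otherwise the traces would cut out every subset of $I$, so the points $z_t$, $t\in I$, would be distinct and shattered. There are fewer than $2^k$ sets $B$, so it suffices to show that each $A(I,B)$ has probability at most $k/m$.

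Fix $B$. Among the $m$ indices outside $I$, choose $\lfloor m/k\rfloor$ disjoint blocks of size $k-|B|$, and add $B$ to each block. Together with $I$, this gives $r>m/k$ sets $I_1,\dots,I_r$ of size $k$, any two of which intersect in exactly $B$ (a *sunflower*).

By exchangeability, the events $A(I_1,B),\dots,A(I_r,B)$ are equally likely. They are also disjoint: if $A(I_s,B)$ occurs and $t\ne s$, then $I_s$ is a trace that intersects $I_t$ in exactly $B$, which excludes $A(I_t,B)$. Hence each has probability at most $1/r<k/m$. ∎

This completes the proof of Theorem 1.

*Remark 1.* Frankl and Pach [6] proved by linear algebra that a family of $k$-subsets of $[n]$ shattering no $k$-set has at most $\binom n{k-1}$ members. This would improve the bound in Lemma 2 to $k/(m+1)$. For Theorem 1 any bound tending to zero is enough, which is why the argument above suffices.

*Remark 2.* Theorem 1 asserts no rate, and the sample size given by (2) is exponential in the dimensions. If the Sauer–Shelah lemma is admitted, the same method recovers the classical rate, still without a tail inequality.

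Let $\dim(G)=d$, $\varepsilon\le1$, and $m\ge2/\varepsilon$. In the proof of Lemma 1 use $q=\lfloor\varepsilon m/2\rfloor$ new points. The $\binom{m+q}{q}\ge(2/\varepsilon)^q$ index sets of size $q$ are equally likely to be traces, and at most $\Phi_d(2m)$ of them are traces at once. Therefore

$$D^m(Q)\le\frac{\Phi_d(2m)}{\varepsilon^q\binom{m+q}{q}}\le 2\,\Phi_d(2m)\,2^{-\varepsilon m/2},$$

which is the bound of [3]. If the $C_i$ are nested and $c\in C_j$, our learner's hypothesis lies in $C_j$. The learner then satisfies this bound with $d=\dim(C_j)$.

## 5. WELL-BEHAVED CLASSES

The measurability condition that [2] adopts from [3] is phrased in terms of a double sample. For $G=C_i\oplus c$, it requires in particular that the following set be measurable for all $m\ge1$ and $\eta>0$:

$$J(m,\eta)=\left\{\mathbf z\in X^{2m}:\ \begin{array}{l}\text{some }g\in G\text{ with }D(g)>\eta\text{ contains none of the first }m\\ \text{entries and at least }\eta m/2\text{ of the last }m\text{ entries}\end{array}\right\}.$$

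To obtain Theorem 1 under exactly this assumption, we pass from these sets to Lemma 2.

**LEMMA 3.** *In the setting of Lemma 1, assume measurability only of $J=J(m,\varepsilon/2)$. If $m\ge8k/\varepsilon$, then $D^m(Q)\le(2k/m)(16/\varepsilon)^k$.*

*Proof.* By Chebyshev's inequality, a set of probability at least $\varepsilon$ contains fewer than $\varepsilon m/4$ of $m$ independent points with probability at most $4/(\varepsilon m)\le\frac12$. Thus $D^m(Q)\le2D^{2m}(J)$, as in [3].

Fix $\mathbf w\in X^{2m}$ and obtain $\mathbf z$ by permuting its coordinates uniformly at random. This probability space is finite, so Lemma 2 applies to $(z_1,\dots,z_{m+k})$ with no measurability assumption.

Condition on the first $m$ values of the permutation. They determine whether $\mathbf z\in J$. If it is, fix a witness $g$, which contains at least $\varepsilon m/4$ of the remaining entries. The next $k$ entries all lie in $g$ with probability at least $((\varepsilon m/4-k)/m)^k\ge(\varepsilon/8)^k$. In that case $\{m+1,\dots,m+k\}$ is a trace on $(z_1,\dots,z_{m+k})$. Hence

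$$(\varepsilon/8)^k\operatorname{Prob}(\mathbf z\in J)\le k2^k/m.$$

Averaging over $\mathbf w\sim D^{2m}$ gives $D^{2m}(J)\le(k/m)(16/\varepsilon)^k$. ∎

This bound also tends to zero independently of $D$, so it can replace Lemma 1 in the proof of Theorem 1.

Some such assumption is unavoidable. The following is a variant of the ordinal examples in [1, 3].

**EXAMPLE 1.** Let $X=\omega_2$, let $C$ consist of the tails $c_\alpha=\{\beta:\beta\ge\alpha\}$ for $\alpha<\omega_2$, and let $R$ be generated by $C$. The class is a chain and has dimension one. Let $f$ be any learner, and write $c_{u(\mathbf x)}$ for its answer when all the points of $\mathbf x$ are labeled $0$.

Since $\omega_2$ is regular, an increasing sequence of $\omega_1$ closure steps yields an $\alpha<\omega_2$ of cofinality $\omega_1$ such that $u(\mathbf x)<\alpha$ whenever all entries of $\mathbf x$ are below $\alpha$. The sets that contain or avoid some interval $[\gamma,\alpha)$, $\gamma<\alpha$, form a $\sigma$-algebra containing $C$. Giving measure $1$ to the former and $0$ to the latter defines a distribution $D$ on $R$.

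The target $c_\alpha$ has measure $0$. For every sample size, all examples lie below $\alpha$ with probability one, and $f$ then returns a set of measure $1$. So $C$ is not nonuniformly learnable.

## 6. CONCLUSIONS

The Benedek–Itai characterization can be proved without the quantitative theory of uniform learning. Necessity follows by labeling a shattered set at random. Sufficiency follows from one missing subset among $d+1$ test points, together with the fact that each of $r$ disjoint, equally likely events has probability at most $1/r$. We leave open whether an equally direct argument, with no bound on the total number of traces, gives a sample size polynomial in both the dimension and $1/\varepsilon$.
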